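# A Complexity Dichotomy for Generalized Cutting Plane Methods with Smooth Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fixed dimension, a Lipschitz convex function can be minimized over a convex body to accuracy $\varepsilon$ from $O(\ln(1/\varepsilon))$ subgradients. Generalized convexity substitutes a coupling $c$ for the scalar product, and cutting plane methods are known to remain convergent. We determine when the logarithmic rate survives. We consider a smooth, nondegenerate and separating coupling, and a compact connected domain with corners of dimension $n$. An oracle returns values and $c$-subgradients, the latter chosen in a compact set by an arbitrary selector. We prove that only two cases occur. If the coupling and the domain satisfy a pointwise curvature condition, then $n+1$ cuts certify the minimum of any finite family of cuts, and $n(n+1)\ln(1/\varepsilon)+O(1)$ oracle calls suffice. Otherwise, for some compact set of subgradients, every method, even a randomized one, needs $\Omega(\varepsilon^{-r/2})$ calls in the worst case, where $r\ge1$ is a Morse-type index. For the twisted couplings of optimal transport with a $c$-convex dual set, the logarithmic rate holds for the conjugate at every dual point if and only if the weak Ma-Trudinger-Wang condition holds and the domain is $c$-convex. For the Euclidean Capra coupling of sparse optimization, the complexity is $\Theta(\varepsilon^{-n/2})$, and the generalized Kelley method attains it.

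**Keywords** cutting plane method; generalized convexity; oracle complexity; Helly number; Ma-Trudinger-Wang condition; Capra coupling

## 1 Introduction

A subgradient of a convex function gives a lower bound that is valid everywhere. Kelley [9] turned this fact into a convergent algorithm. With better placed query points, the same information gives accuracy $\varepsilon$ after $O(n\ln(1/\varepsilon))$ queries in dimension $n$ [15].

In *generalized convexity*, a $c$-subgradient also gives a global lower bound, built from a coupling $c$. Pallaschke and Rolewicz [16] and Rubinov [19] extended Kelley's convergence theorem to such cuts. Rakotomandimby, Chancelier, De Lara and Le Franc [18] showed that it is enough to control the subgradients returned by a *selector*, and they applied this to the $\ell_0$ pseudonorm with the Capra coupling. These results come without a rate. They leave open a basic question: *for which couplings are generalized cuts as useful as affine ones?*

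Parts of the picture are known in other settings. For convex functions over nonconvex sets, Basu and Oertel [2] bound the number of queries by means of centerpoints and Helly numbers, and Helly numbers bound the size of optimality certificates [1]. Rusciano [20] obtains $O(n^2\ln(1/\varepsilon))$ queries for geodesically convex functions on Hadamard manifolds.

In optimal transport, Ma, Trudinger and Wang [14, 21] introduced a fourth order condition on the cost in order to prove that optimal maps are smooth. Loeper [13] showed that it is necessary, and that it amounts to a maximum principle. Under this principle, local minima of the difference between a $c$-convex function and a cut are global; see also [10, 5]. That theory is set up for primal and dual spaces of equal dimension, with injective gradient maps. Léger and Aubin-Frankowski [12] use a stronger condition, nonnegative cross-curvature, to analyze gradient-type methods.

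To our knowledge, no criterion that is both necessary and sufficient for fast minimization from $c$-subgradients has been given. We provide one for smooth couplings.

**Contributions.** The main result is Theorem 5. It concerns a smooth, nondegenerate and separating coupling on a compact connected domain with corners. No injectivity of the gradient maps is required, and the dual dimension may exceed the primal one. The number of oracle calls is $O(\ln(1/\varepsilon))$ when a local curvature condition holds. It is at least of order $\varepsilon^{-1/2}$, for some compact set of subgradients, when the condition fails.

The proof uses Theorem 2, which compares oracle complexity with an approximate Helly number for any equicontinuous coupling. In Theorem 14, we specialize to the computation of conjugates for twisted couplings, where the criterion turns into the hypotheses of the regularity theory of optimal transport. In Proposition 16, we show that the method of [18] has the optimal order for the Capra coupling.

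We count oracle calls, not arithmetic operations. Lower bounds are worst case over the objective function and the selector.

**Notations and basic definitions.** We write $[\![i,j]\!]=\{i,\dots,j\}$ and $t^\pm=\max\{\pm t,0\}$. The unit simplex of $\mathbb R^k$ is $\Delta_k$. The space $\mathbb R^n$ has canonical basis $(e_j)$, scalar product $\langle\cdot\mid\cdot\rangle$, norm $\|\cdot\|$ and closed balls $B(x,\rho)$. Smooth means $C^\infty$. In a chart, $\nabla_x c$ and $\nabla^2_x c$ denote the gradient and the Hessian of $c$ in its first variable.

**Notions in generalized convexity [16, 19, 18].** Let $c\colon\mathcal X\times\mathcal Y\to\mathbb R$ be a coupling, and let $X\subset\mathcal X$. A mapping $D\colon X\to\mathcal Y$ is a *$c$-subgradient selector* of $h\colon X\to\mathbb R$ if

$$h(x')\ge h(x)+c(x',D(x))-c(x,D(x))\ ,\quad\forall x,x'\in X\ .\tag{1}$$

In [18], this inequality is required for all $x'\in\mathcal X$. Our upper bounds then hold a fortiori, and the instances in our lower bounds meet this stronger requirement.

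A *cut* is a function $c(\cdot,y)-\beta$ with $\beta\in\mathbb R$, and $y$ is its *dual point*. A *$c$-polyhedral function* is the maximum $f$ of a nonempty finite family of cuts. A cut of the family is *active* at $x$ if its value there is $f(x)$. When the family is ordered, the dual point of the first active cut defines a selector of $f$, which we call *canonical*. The *$c$-hull* of $a,b\in X$ is

$$[a,b]_c=\big\{x\in X\ \big|\ c(x,y)\le\max\{c(a,y),c(b,y)\}\ ,\ \forall y\in\mathcal Y\big\}\ .\tag{2}$$

**Outline.** Sect. 2 relates oracle complexity to Helly numbers. Sect. 3 states and proves the dichotomy. Sect. 4 applies it to optimal transport couplings and to the Capra coupling. Appendix A contains a covering lemma and a table of the resulting bounds.

## 2 Oracle complexity and Helly number of a coupling

In this section, $X$ is a nonempty compact metric space. We fix a nonempty set $K\subset\mathcal Y$ such that the functions $c(\cdot,y)$, $y\in K$, are equicontinuous on $X$.

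**Definition 1** *An* instance *is a function $h\colon X\to\mathbb R$ together with a $c$-subgradient selector $D\colon X\to K$. An* oracle call *at $x\in X$ returns $(h(x),D(x))$. A* method *knows $c,X,K,\varepsilon$ and chooses each query point from the previous answers. It* succeeds *if some query point $x$ satisfies $h(x)\le\inf_Xh+\varepsilon$. We define three numbers.*

- *The* complexity *$Q(K,\varepsilon)$ is the least $T$ such that some deterministic method succeeds on every instance within $T$ calls.*
- *The* Helly number *$H(K,\varepsilon)$ is the least $H$ such that every nonempty finite family $\Phi$ of cuts with dual points in $K$ has a nonempty subfamily $\Phi'$ of at most $H$ cuts satisfying*
$$\min_X\max_{\varphi\in\Phi'}\varphi\ \ge\ \min_X\max_{\varphi\in\Phi}\varphi-\varepsilon\ .$$
- *The* covering number *$N(K,\varepsilon)$ is the least size of a set $P\subset X$ such that each $x\in X$ has some $p\in P$ with $\sup_{y\in K}|c(x,y)-c(p,y)|\le\varepsilon$.*

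For $\varepsilon>0$, the covering number is finite. Keeping one active cut at each point of $P$ gives $H(K,\varepsilon)\le N(K,\varepsilon)$. The number $H(K,0)$ may be infinite.

The next result adapts the centerpoint argument of [2] to arbitrary couplings. A similar relation between certificates and queries is known in learning theory [6].

**Theorem 2** *For all $\varepsilon>0$, we have that*

$$H(K,\varepsilon)\ \le\ Q(K,\varepsilon)\ \le\ 1+H(K,\varepsilon/2)\,\ln N(K,\varepsilon/2)\ .\tag{3}$$

**Proof.** Set $H=H(K,\varepsilon/2)$ and $N=N(K,\varepsilon/2)$.

First, we show that every nonempty finite set $P\subset X$ has a *centerpoint*. By this we mean a point $x\in X$ such that, for all $y\in K$, the set
$$P(x,y)=\{p\in P\mid c(p,y)\ge c(x,y)-\varepsilon/2\}$$
has at least $|P|/H$ elements. Suppose that, on the contrary, each $x\in X$ has some $y_x\in K$ with $|P(x,y_x)|<|P|/H$. As $P$ is finite, there is $\gamma_x>0$ such that the cut
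$$\varphi_x=c(\cdot,y_x)-c(x,y_x)+\gamma_x$$
is smaller than $-\varepsilon/2$ on $P\setminus P(x,y_x)$. The open sets $\{\varphi_x>0\}$ cover $X$, hence finitely many of them do. By definition of $H$, at most $H$ of these cuts have a maximum that is at least $-\varepsilon/2$ on $X$. Thus $P$ is covered by at most $H$ sets $P(x,y_x)$, which is impossible.

Second, we prove the upper bound. Start from a set $P$ that realizes $N$. While $P$ is nonempty, query a centerpoint $x$ of $P$ and remove $P(x,D(x))$ from $P$. After $T$ calls, at most $Ne^{-T/H}$ points remain, so the method stops within $1+H\ln N$ calls. Let $\alpha$ be the smallest value observed. By (1), each removed point $p$ satisfies $h(p)\ge\alpha-\varepsilon/2$. By (1) again and the choice of the initial set, each $x\in X$ satisfies $h(x)\ge h(p)-\varepsilon/2$ for one of these points. Hence $\alpha\le\inf_Xh+\varepsilon$.

Lastly, we prove the lower bound. Let $h$ be the maximum of an ordered finite family $\Phi$, with its canonical selector. Run an optimal method on this instance. Let $\Phi'$ consist of the first active cuts at the query points, and let $h'$ be their maximum. With its canonical selector, $h'$ gives the same answers at these points, so the method makes the same queries on $h'$. One of them, say $x$, satisfies
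$$\min_Xh'+\varepsilon\ge h'(x)=h(x)\ge\min_Xh\ .$$
As $|\Phi'|\le Q(K,\varepsilon)$, the proof is complete. □

## 3 Dichotomy for smooth couplings

We state the main theorem in §3.1. Its two sides are prepared in §3.2 and §3.3. In §3.4, we conclude and bound the rate of the generalized Kelley method.

### 3.1 Curvature condition and main theorem

**Assumption 3** *The sets $\mathcal X$ and $\mathcal Y$ are smooth finite dimensional manifolds without boundary, $\dim\mathcal X=n\ge1$, and $c$ is smooth. Moreover, the following hold.*

- **(A1)** *The set $X\subset\mathcal X$ is a nonempty compact connected* domain with corners. *That is, each $x\in X$ has an* adapted chart *of $\mathcal X$, centered at $x$, in which $X$ coincides near $0$ with $\{z\mid z_1,\dots,z_m\ge0\}$, for some $m\in[\![0,n]\!]$.*
- **(A2)** *The coupling is* nondegenerate: *for each $x\in X$, the mapping $y\mapsto\nabla_xc(x,y)$ is a submersion.*
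- **(A3)** *The coupling is* separating: *for all distinct $x,x'\in X$, there is $y\in\mathcal Y$ with $c(x,y)>c(x',y)$.*

In an adapted chart, the *tangent cone* at $x$ is $\{v\mid v_1,\dots,v_m\ge0\}$, and the *stratum* of $x$ is locally $\{z\mid z_1=\dots=z_m=0\}$. Neither depends on the chart. We identify $\mu\in\mathbb R^m$ with $(\mu,0)\in\mathbb R^n$.

We use (A2) as follows. Fix $(x,y)\in X\times\mathcal Y$. Choose an $n$-dimensional submanifold through $y$ on which $\nabla_xc(x,\cdot)$ is a local diffeomorphism. The inverse function theorem gives a smooth mapping $\sigma$, defined near $(x,\nabla_xc(x,y))$, such that

$$\nabla_xc\big(z,\sigma(z,q)\big)=q\ ,\qquad\sigma\big(z,\nabla_xc(z,y)\big)=y\ .\tag{4}$$

Let $y^1,\dots,y^k\in\mathcal Y$ and $p_i=\nabla_xc(x,y^i)$. We say that $x\in X$ is *stationary* for $y^1,\dots,y^k$ if $\max_i\langle p_i\mid v\rangle\ge0$ for all $v$ in the tangent cone. By the minimax theorem, this holds if and only if there is a *multiplier*, that is, some $\lambda\in\Delta_k$ with
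$$\sum_i\lambda_ip_i\in\mathbb R^m_+\times\{0\}\ .$$
A point is stationary for a $c$-polyhedral function if it is stationary for the dual points of the active cuts. Every local minimizer on $X$ is stationary.

**Definition 4** *The couple $(c,X)$ satisfies the* curvature condition *if the following holds. Let $x\in X$ be stationary for $y^1,\dots,y^k$, let $\lambda$ be any multiplier, and let $\gamma$ be a smooth curve in the stratum of $x$ with $\gamma(0)=x$. Then*

$$\frac{d}{ds}\Big|_{0}c(\gamma(s),y^i)=0\ ,\ \forall i\quad\implies\quad\sum_i\lambda_i\,\frac{d^2}{ds^2}\Big|_{0}c(\gamma(s),y^i)\ge0\ .\tag{5}$$

*A* saddle of index $r\ge1$ *consists of a point $x\in X$, stationary for some $y^1,\dots,y^k$, and of an $r$-dimensional submanifold $W\ni x$ of its stratum, such that each restriction $c(\cdot,y^i)|_W$ has zero differential and negative definite Hessian at $x$. The* index *$r(c,X)\in[\![0,n]\!]$ is the largest index of a saddle, or $0$ if there is none.*

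In an adapted chart, with $\xi=\gamma'(0)$, the sum in (5) equals $\sum_i\lambda_i\nabla_x^2c(x,y^i)(\xi,\xi)$, because $\sum_i\lambda_ip_i$ is orthogonal to $\gamma''(0)$. So the curvature condition is a pointwise condition on gradients and Hessians.

**Theorem 5** *Under Assumption 3, the following statements are equivalent.*

- **(a)** *The couple $(c,X)$ satisfies the curvature condition.*
- **(b)** *The index $r(c,X)$ is zero.*
- **(c)** *Every stationary point of a $c$-polyhedral function minimizes it over $X$.*
- **(d)** *The $c$-hull of any two points of $X$ is connected.*
- **(e)** *For every nonempty compact $K\subset\mathcal Y$, we have that $H(K,0)\le n+1$.*
- **(f)** *For every nonempty compact $K\subset\mathcal Y$, there is a constant $C_K$ such that*
$$Q(K,\varepsilon)\le n(n+1)\ln(1/\varepsilon)+C_K\ ,\quad\forall\varepsilon\in\,]0,1]\ .\tag{6}$$

*If they fail, then $r=r(c,X)\ge1$, and there are a compact set $K\subset\mathcal Y$ and $\kappa_0>0$ such that*

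$$Q(K,\varepsilon)\ge\kappa_0\,\varepsilon^{-r/2}\quad\text{for all small enough }\varepsilon>0\ .\tag{7}$$

*The bound (7) also applies to randomized methods that succeed with probability at least $1/2$ on each instance.*

We call the couple $(c,X)$ *logarithmic* when these statements hold.

**Remark 6** *Neither (A2) nor (A3) can be dropped. Take $X=[0,1]$.*

*The coupling $-(x-y)^4$, with $\mathcal Y=\mathbb R$, satisfies (A3) and the curvature condition, but not (A2). A cut that is nonnegative at a point is at least $-\varepsilon$ on an interval of length at least $2\varepsilon^{1/4}$ containing that point. A minimal cover by such intervals gives $H(K,\varepsilon)=O(\varepsilon^{-1/4})$ for every compact $K$. The cuts $\varepsilon-(\cdot-y)^4$ show that this order is attained for $K=[0,1]$. By Theorem 2, neither (6) nor (7) holds.*

*The coupling $-(x-y)^2$, with $\mathcal Y=\,]0.4,0.6[$, satisfies (A2) but not (A3), and has index $1$. Yet two calls suffice. Indeed, every cut is at least its value at $0$ on $[0,0.8]$, and at least its value at $1$ on $[0.2,1]$, so every instance is minimal at an endpoint.*

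### 3.2 Under the curvature condition, stationary points are global minimizers

The inequality in (5) is not strict and only concerns exact configurations. It is therefore not a second order sufficient condition for optimality. We begin by making it stable under errors.

**Lemma 7** *Suppose that Assumption 3 and the curvature condition hold. Fix an adapted chart at $x\in X$, and cuts $\varphi_1,\dots,\varphi_k$. There are $\rho,C>0$ such that, for all $z\in B(0,\rho)$ (not necessarily in $X$), $\lambda\in\Delta_k$, $\mu\in\mathbb R_+^m$ and unit vectors $\xi$,*

$$\sum_i\lambda_i\nabla^2\varphi_i(z)(\xi,\xi)\ge-CE\ ,\tag{8a}$$

*where, with $p_i=\nabla\varphi_i(z)$,*

$$E=\Big\|\sum_i\lambda_ip_i-\mu\Big\|+\sum_i\lambda_i|\langle p_i\mid\xi\rangle|+\sum_{j\le m}\Big(\min\{\mu_j,|\xi_j|+z_j^+\}+z_j^-\Big)\ .\tag{8b}$$

**Proof.** Let $\sigma_i$ be given by (4) at $x$ and the dual point of $\varphi_i$. Choose $\delta>0$, and then $\rho>0$, such that

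- $X$ coincides with the orthant on a neighborhood of $B(0,2\rho)$;
- each $\sigma_i$ is defined on a neighborhood of $B(0,2\rho)\times B(\nabla\varphi_i(0),2\delta)$;
- $\|\nabla\varphi_i(z)-\nabla\varphi_i(0)\|\le\delta$ on $B(0,\rho)$.

The mappings $A_i(z,q)=\nabla_x^2c(z,\sigma_i(z,q))$ are bounded and Lipschitz on these products of balls, and $A_i(z,p_i)=\nabla^2\varphi_i(z)$. The left hand side of (8a) is bounded, so we may suppose that $E$ is smaller than any fixed constant. The constants in $O(\cdot)$ below do not depend on $z,\lambda,\mu,\xi$.

We build an exact configuration close to the given one. Set
$$I=\{j\le m\mid\mu_j>|\xi_j|+z_j^+\}\ ,\qquad J=\{i\mid|\langle p_i\mid\xi\rangle|\le\delta/2\}\ .$$
By (8b), we have that
$$\sum_{j\in I}(|\xi_j|+|z_j|)\le E\ ,\qquad\sum_{j\le m,\,j\notin I}(\mu_j+z_j^-)\le E\ ,\qquad\sum_{i\notin J}\lambda_i\le2E/\delta\ .$$
We make four modifications.

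- Let $\lambda'$ be $\lambda$ restricted to $J$ and normalized.
- Let $\mu'$ be $\mu$ with the entries outside $I$ set to zero.
- Let $\xi'$ be $\xi$ with the entries in $I$ set to zero, and normalized.
- For small $t>0$, let $z'_j=0$ for $j\in I$, $z'_j=z_j^++t$ for the other $j\le m$, and $z'_j=z_j$ for $j>m$.

Then $\lambda'-\lambda$, $\mu'-\mu$ and $\xi'-\xi$ are $O(E)$, and $z'-z=O(E+t)$. The residual $e=\sum_{i\in J}\lambda'_ip_i-\mu'$ is also $O(E)$.

Let $\Pi$ be the orthogonal projection onto $(\xi')^\perp$, and set $p_i'=\Pi(p_i-e)$ for $i\in J$. As $\mu'\perp\xi'$, we get
$$\sum_{i\in J}\lambda_i'p_i'=\mu'\ ,\qquad\langle p_i'\mid\xi'\rangle=0\ ,\qquad\|p_i'-p_i\|\le|\langle p_i\mid\xi\rangle|+O(E)\le\delta\ .$$
In particular, $\sum_{i\in J}\lambda_i'\|p_i'-p_i\|=O(E)$.

The point $z'$ lies in $X$, and its active constraints are exactly those in $I$. It is stationary for the dual points $\sigma_i(z',p_i')$, $i\in J$, with multiplier $\lambda'$. The vector $\xi'$ is tangent to its stratum. The curvature condition, applied to the line through $z'$ with direction $\xi'$, gives
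$$0\le\sum_{i\in J}\lambda_i'A_i(z',p_i')(\xi',\xi')\le\sum_i\lambda_iA_i(z,p_i)(\xi,\xi)+O(E+t)\ .$$
We conclude by letting $t\to0$. □

The next proof uses the smoothing of the exponential multiplier method [11].

**Proposition 8** *Under Assumption 3 and the curvature condition, every stationary point of a $c$-polyhedral function is a local minimizer on $X$.*

**Proof.** We work in an adapted chart at the stationary point. After adding a constant, the active cuts $\varphi_1,\dots,\varphi_k$ vanish at $0$. There are $\lambda^0\in\Delta_k$ and $\mu^0\in\mathbb R_+^m$ with $\sum_i\lambda_i^0\nabla\varphi_i(0)=\mu^0$. For $\tau\in\,]0,1]$, set

$$F(z)=\tau\ln\sum_i\lambda_i^0e^{\varphi_i(z)/\tau}+\tau\sum_{j\le m}\Big((\mu_j^0+\tau)(e^{-z_j/\tau}-1)+z_j\Big)\ .$$

Then $F(0)=0$, $\nabla F(0)=0$, and

$$F(z)\le\max_i\varphi_i(z)+\tau\sum_{j\le m}z_j\quad\text{for }z\in X\text{ near }0\ .\tag{9a}$$

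First, we show that there is $C_1>0$, independent of $\tau$, such that

$$\nabla^2F(z)\succeq-C_1\big(\|\nabla F(z)\|+\tau^{1/3}\big)\,\mathrm{Id}\ ,\quad\forall z\in B(0,\rho)\ ,\tag{9b}$$

where $\rho$ comes from Lemma 7. Fix $z$ and a unit vector $\xi$. Let $\lambda\in\Delta_k$ be proportional to $(\lambda_i^0e^{\varphi_i(z)/\tau})_i$, and set
$$\mu_j=(\mu_j^0+\tau)e^{-z_j/\tau}\ ,\qquad p_i=\nabla\varphi_i(z)\ ,\qquad\bar p=\sum_i\lambda_ip_i\ .$$
Differentiation gives $\nabla F(z)=\bar p-\mu+\tau\sum_{j\le m}e_j$ and
$$\nabla^2F(z)(\xi,\xi)=\sum_i\lambda_i\nabla^2\varphi_i(z)(\xi,\xi)+\frac V\tau\ ,\qquad V=\sum_i\lambda_i\langle p_i-\bar p\mid\xi\rangle^2+\sum_{j\le m}\mu_j\xi_j^2\ .$$
Let $C_0$ bound the gradients and Hessians of the $\varphi_i$ on $B(0,\rho)$, and let $G=\|\nabla F(z)\|$. If $G\ge1$ or $V\ge C_0\tau$, the required inequality holds as soon as $C_1\ge C_0$. Otherwise, $V=O(\tau)$ and $\|\mu\|\le b$, where $b=C_0+1+\sqrt m$. The terms of (8b) then satisfy

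$$\begin{aligned}
\|\bar p-\mu\|&\le G+\tau\sqrt m\ ,\\
\textstyle\sum_i\lambda_i|\langle p_i\mid\xi\rangle|&\le\sqrt V+G+\tau\sqrt m+\sqrt{mbV}&&\text{(by the Cauchy-Schwarz inequality)}\\
\min\{\mu_j,|\xi_j|\}&\le(\mu_j\xi_j^2)^{1/3}\le V^{1/3}\ ,\\
\min\{\mu_j,z_j^+\}&\le(\mu_jz_j^+)^{1/2}\le\big((\mu_j^0+1)\tau\big)^{1/2}&&\text{(as }se^{-s/\tau}\le\tau\text{)}\\
z_j^-&\le\tau\ln(b/\tau)&&\text{(as }\tau e^{-z_j/\tau}\le\mu_j\le b\text{).}
\end{aligned}$$

Hence $E\le2G+O(\tau^{1/3})$, and Lemma 7 gives (9b).

Second, we reduce $\rho$, independently of $\tau$, so that $C_1\rho\le1/2$. We set $\eta=C_1\tau^{1/3}$ and show that $0$ minimizes $F+\frac32\eta\|\cdot\|^2$ on $B(0,\rho)$.

Let $z^0$ be a minimizer. By the optimality conditions on a ball, there is $t_0\ge3\eta$ such that $(z^0,t_0)$ solves

$$\nabla F(z)+tz=0\ .\tag{9c}$$

At any solution of (9c) with $\|z\|\le\rho$ and $t\ge3\eta$, the bound (9b) gives

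$$\nabla^2F(z)+t\,\mathrm{Id}\succeq(t-C_1t\rho-\eta)\,\mathrm{Id}\succeq\tfrac t6\,\mathrm{Id}\ .\tag{9d}$$

On the open set where the matrix $\nabla^2F(z)+t\,\mathrm{Id}$ is positive definite, consider the differential equation
$$\dot z(t)=-\big(\nabla^2F(z(t))+t\,\mathrm{Id}\big)^{-1}z(t)\ ,\qquad z(t_0)=z^0\ .$$
Its solution preserves (9c), and $\|z(t)\|$ is nonincreasing. So (9d) persists, and the solution exists for all $t\ge t_0$. Once $t$ exceeds the Lipschitz constant of $\nabla F$ on $B(0,\rho)$, Equation (9c) and $\nabla F(0)=0$ force $z(t)=0$. But $\|\dot z\|\le6\|z\|/t$, so a nonzero solution never vanishes. Therefore $z^0=0$.

Lastly, we have obtained that $F\ge-\frac32C_1\tau^{1/3}\rho^2$ on $B(0,\rho)$. Letting $\tau\to0$ in (9a) gives $\max_i\varphi_i\ge0$ on $X\cap B(0,\rho)$. □

We pass from local to global by a deformation argument, in the manner of the Morse theory of constrained problems [8].

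**Proposition 9** *Under Assumption 3 and the curvature condition, let $f$ be a $c$-polyhedral function. Its nonempty sublevel sets $L_t=\{x\in X\mid f(x)\le t\}$ are connected, and its stationary points minimize it over $X$.*

**Proof.** First, the set $Z$ of stationary points is closed. Indeed, at a point $x\notin Z$, there is a vector $v$ with two properties: it lies in the interior of the tangent cone, and every active cut has derivative less than $-1$ along $v$. In an adapted chart, the constant field $v$ has the same two properties at all nearby points of $X$.

Second, the closed set $Z_t=Z\cap\{f=t\}$ is also open in $L_t$. By Proposition 8, each $x\in Z_t$ has an open neighborhood in $X$ on which $f\ge t$. The points of $L_t$ in this neighborhood are local minimizers with value $t$, so they belong to $Z_t$. It follows that

$$L_t\text{ is connected and }Z_t\ne\emptyset\quad\implies\quad t=\min_Xf\ .\tag{10}$$

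Third, suppose that some sublevel set is disconnected, and let $t^*$ be the supremum of such levels. It is finite because $X$ is connected. The set $L_{t^*}=\bigcap_{t>t^*}L_t$ is connected, as a decreasing intersection of compact connected sets. Hence there are disconnected sublevel sets at levels $t<t^*$ arbitrarily close to $t^*$. In particular $t^*>\min_Xf$, and (10) gives $Z_{t^*}=\emptyset$. As $Z$ is compact, we can choose such a level $t$ so that the compact band $\{x\in X\mid t\le f(x)\le t^*\}$ does not meet $Z$.

The two properties of the first step are stable under convex combinations. A partition of unity thus gives a smooth vector field that has both of them on a neighborhood of the band in $X$. A trajectory issued from the band stays in $X$, with $f$ decreasing at rate at least $1$, until slightly after it crosses the level $t$. The crossing time is therefore a continuous function of the initial point. Stopping the flow at that time, and fixing the points of $L_t$, defines a continuous mapping from $L_{t^*}$ onto $L_t$. So $L_t$ is connected, which is a contradiction.

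All nonempty sublevel sets are thus connected, and (10) gives the second assertion. □

### 3.3 Without the curvature condition, a minimizer can be hidden

**Lemma 10** *Under Assumption 3, if the curvature condition fails, then there is a saddle of index $1$.*

**Proof.** Take an adapted chart at a point where (5) fails. With the notation of Definition 4, set $\xi=\gamma'(0)$, $p_i=\nabla_xc(0,y^i)$ and $a_i=\nabla_x^2c(0,y^i)(\xi,\xi)$. The linear program
$$\min\Big\{\sum_i\lambda_ia_i\ \Big|\ \lambda\in\Delta_k\ ,\ \mu\in\mathbb R_+^m\ ,\ \sum_i\lambda_ip_i=\mu\Big\}$$
has a negative value $-\alpha$. In particular, $\xi\neq0$. Let $(\lambda,\mu)$ be optimal. By linear programming duality, there is $v\in\mathbb R^n$ such that
$$a_i+\langle p_i\mid v\rangle=-\alpha\ \text{ when }\lambda_i>0\ ,\qquad v_j=0\ \text{ when }\mu_j>0\ .$$
We discard the indices $i$ with $\lambda_i=0$.

For small $t>0$, set $x_t=t\sum_{j\le m,\ \mu_j=0}e_j$. By (4), there are dual points $y^i_t$, tending to $y^i$ as $t\to0$, with $\nabla_xc(x_t,y_t^i)=p_i$. The point $x_t$ is stationary for them, with multiplier $\lambda$. The curve $s\mapsto x_t+s\xi+s^2v/2$ lies in the stratum of $x_t$ for small $s$. Along this curve, each $c(\cdot,y^i_t)$ has zero first derivative at $s=0$, and its second derivative there tends to $-\alpha$ as $t\to0$. For small $t$, we obtain a saddle. □

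**Proposition 11** *Under Assumption 3, suppose that there is a saddle of index $r\ge1$. Then (7) holds for some compact $K$ and some $\kappa_0>0$, including for randomized methods with success probability at least $1/2$. Moreover, some $c$-hull is disconnected.*

**Proof.** Let $x$, $y^1,\dots,y^k$ and $W$ form the saddle. As $W$ lies in the stratum of $x$, there is an adapted chart $z=(v,w)\in\mathbb R^{n-r}\times\mathbb R^r$ in which $W=\{v=0\}$. The constraints only involve $v$, and the gradients have the form $\nabla_xc(0,y^i)=(q_i,0)$.

First, we build cuts near $x$. Choose compact neighborhoods $K_i$ of the $y^i$, and $\kappa,C>0$, such that
$$\nabla^2_{ww}c(z,y)\preceq-2\kappa\,\mathrm{Id}\ ,\qquad\|\nabla_x^2c(z,y)\|\le C$$
for $y\in\bigcup_iK_i$ and $z$ near $0$. By (4), there are $\delta,\rho>0$ with $C\rho\le\delta$ such that

- these bounds hold on $U=\{\|v\|<\rho\ ,\ \|w\|<\rho\}$, where $X$ coincides with the orthant;
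- for $\|w\|<\rho$, each vector of $B((q_i,0),\delta)$ equals $\nabla_xc((0,w),y)$ for some $y\in K_i$.

Let $z=(v,w)\in X\cap U$. By stationarity, $\langle q_i\mid v\rangle\ge0$ for some $i$. Set $u=v/\|v\|$, or $u=0$ if $v=0$. Take $y\in K_i$ with $\nabla_xc((0,w),y)=(q_i+\delta u,0)$, and define the cut $\psi_z=c(\cdot,y)-c((0,w),y)$. Taylor's formula gives

$$\psi_z(z)\ge\delta\|v\|-\tfrac C2\|v\|^2\ge0\ ,\qquad\psi_z(0,w')\le-\kappa\|w'-w\|^2\quad\text{for }\|w'\|<\rho\ .\tag{11a}$$

Second, we build cuts away from $x$. By (A3), each point of $X\setminus U$ has a cut that is positive there and negative at $x$. By compactness, there are a finite family $\Gamma$ of such cuts, $\beta>0$ and $\rho'\in\,]0,\rho[$ such that

$$\max_{\varphi\in\Gamma}\varphi>0\ \text{ on }X\setminus U\ ,\qquad\max_{\varphi\in\Gamma}\varphi(0,w)\le-\beta\quad\text{for }\|w\|\le\rho'\ .\tag{11b}$$

Let $K$ be the union of the $K_i$ and of the dual points of $\Gamma$. This compact set does not depend on $\varepsilon$.

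Third, we build the instances. Let $\varepsilon\le\beta/2$ be small. By (11a), (11b) and compactness, there is a finite family $\Phi$, made of $\Gamma$ and of cuts $\psi_z+\varepsilon$, whose maximum $h$ is positive on $X$. Choose points $w^1,\dots,w^M$ in the ball of radius $\rho'$ of $\mathbb R^r$, at mutual distances at least $2\sqrt{3\varepsilon/\kappa}$. We can take $M\ge\max\{2,2\kappa_0\varepsilon^{-r/2}\}$, with $\kappa_0>0$ independent of $\varepsilon$. Set
$$\Phi_j=\{\varphi\in\Phi\mid\varphi(0,w^j)>-2\varepsilon\}\ ,\qquad h_j=\max_{\varphi\in\Phi\setminus\Phi_j}\varphi\ .$$
No cut of $\Gamma$ belongs to $\Phi_j$. If $\psi_{(v,w)}+\varepsilon\in\Phi_j$, then $\|w-w^j\|<\sqrt{3\varepsilon/\kappa}$ by (11a). So the nonempty sets $\Phi_j$ are pairwise disjoint. Each $h_j$ is therefore well defined, and $\min_Xh_j\le-2\varepsilon$. We order $\Phi$ and equip $h$ and the $h_j$ with their canonical selectors.

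Fourth, run a deterministic method with at most $T$ calls on $h$. The first active cuts at its query points meet at most $T$ of the sets $\Phi_j$. For any other $j$, the instance $h_j$ gives the same answers. The method then sees only positive values, so it fails on $h_j$. Thus it succeeds on at most $T$ of the $M$ instances. Averaging over the random choices shows that a randomized method with success probability at least $1/2$ needs $T\ge M/2$. This proves (7).

Lastly, replace $W$ by a curve in $W$ through $x$, and carry out the first two steps with $r=1$. Let $a=(0,-\rho')$ and $b=(0,\rho')$. A cut that is negative at $a$ and $b$ is negative on $[a,b]_c$. By (11b), this hull is contained in $U$. By (11a), it contains no point of the form $(v,0)$. As it contains $a$ and $b$, it is disconnected. □

**Remark 12** *Up to a factor $n+1$, the lower bound persists if the oracle reveals all active cuts, and hence the objective function on a neighborhood of the query point. Indeed, for any $n+2$ cuts, the differences $(\varphi_i-\varphi_0)_{1\le i\le n+1}$ map $X$ onto a null subset of $\mathbb R^{n+1}$. After lowering the cuts of $\Phi$ by small generic constants, at most $n+1$ of them are active at any point. Each call then concerns at most $n+1$ of the sets $\Phi_j$.*

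### 3.4 Proof of the main theorem and rate of the generalized Kelley method

**Proof of Theorem 5.** Lemma 10 shows that (b) implies (a), and Proposition 9 shows that (a) implies (c).

Suppose (c), and let $x$ minimize a $c$-polyhedral function over $X$. Then $x$ is stationary. In an adapted chart, $(0,1)\in\mathbb R^{n+1}$ is thus a nonnegative combination of the vectors $(\nabla\varphi(x),1)$, for $\varphi$ active, and of the vectors $(-e_j,0)$, for $j\le m$. By Carathéodory's theorem for cones, $n+1$ of these vectors suffice. So $x$ is stationary for the maximum of at most $n+1$ active cuts. By (c), it minimizes this maximum, which proves (e).

As $c$ is smooth, $N(K,\varepsilon/2)=O(\varepsilon^{-n})$ for compact $K$. Hence (e) implies (f), by Theorem 2. By Proposition 11, (f) implies (b).

Suppose (a). For a nonempty finite set $Y\subset\mathcal Y$, the points of $X$ that satisfy the inequality in (2) for all $y\in Y$ form a sublevel set of a $c$-polyhedral function. By Proposition 9, $[a,b]_c$ is the intersection of a downward directed family of compact connected sets, so (d) holds. By Proposition 11, (d) implies (b).

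The six statements are therefore equivalent. The last assertions follow from Proposition 11. □

We now consider the method of [18], which we call the *generalized Kelley method*. From $x^0\in X$, it generates

$$x^j\in\operatorname*{arg\,min}_X\ \max_{i<j}\varphi^i\ ,\qquad\text{where }\ \varphi^i=c(\cdot,D(x^i))-c(x^i,D(x^i))+h(x^i)\ .\tag{12}$$

We denote by $\underline h^j\le\inf_Xh$ the minimum value in (12). The next bound is a packing argument of a familiar kind; compare [17, Theorem 7.2] for gradient cuts.

**Proposition 13** *Under Assumption 3, let $K\subset\mathcal Y$ be compact. There is $C>0$ such that, for every instance and every $\varepsilon\in\,]0,1]$, at most $C\varepsilon^{-n/2}$ iterations of (12) satisfy $h(x^j)-\underline h^j>\varepsilon$. In particular, $Q(K,\varepsilon)=O(\varepsilon^{-n/2})$.*

**Proof.** Cover $X$ by finitely many compact coordinate balls. On one of them, let $L$ bound the Hessians of the cuts with dual points in $K$. Let $i<j$ be two of the iterations considered, with $x^i$ and $x^j$ in this ball. We have that $\varphi^i(x^j)\le\underline h^j<\varphi^j(x^j)-\varepsilon$ and $\varphi^j(x^i)\le\varphi^i(x^i)$. With $u^i=\nabla\varphi^i(x^i)+Lx^i$, Taylor's formula gives
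$$\begin{aligned}\varepsilon&<\big(\varphi^j(x^j)-\varphi^j(x^i)\big)+\big(\varphi^i(x^i)-\varphi^i(x^j)\big)\\&\le\langle u^j-u^i\mid x^j-x^i\rangle\le\tfrac14\big\|(u^j+x^j)-(u^i+x^i)\big\|^2\ .\end{aligned}$$
The points $u^i+x^i$ are thus $2\sqrt\varepsilon$-separated in a fixed bounded subset of $\mathbb R^n$. □

## 4 Applications to optimal transport couplings and to sparse optimization

In §4.1, we identify the curvature condition for the computation of conjugates with twisted couplings. In §4.2, we turn to the Capra coupling.

### 4.1 Conjugates and the Ma-Trudinger-Wang condition

Let $\bar y\in\mathcal Y$. Computing the conjugate $\sup_{x\in X}\big(c(x,\bar y)-h(x)\big)$ amounts to minimizing $h-c(\cdot,\bar y)$. The selectors of $h$ for $c$ are exactly the selectors of $h-c(\cdot,\bar y)$ for the *tilted coupling*
$$c_{\bar y}(x,y)=c(x,y)-c(x,\bar y)\ .$$
The complexity of computing the conjugate at $\bar y$ is therefore that of the couple $(c_{\bar y},X)$.

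In this subsection, $c$ is smooth, $X$ satisfies (A1), and $\mathcal Y$ is a nonempty $n$-dimensional manifold. We make the usual assumptions of optimal transport, the cost being $-c$.

- **(T1)** The matrix $\nabla^2_{xy}c$ is invertible on $X\times\mathcal Y$.
- **(T2)** For each $x\in X$, the mapping $\nabla_xc(x,\cdot)$ is injective and has a convex image.
- **(T3)** For each $y\in\mathcal Y$, the mapping $\nabla_yc(\cdot,y)$ is injective on $X$.

The *Ma-Trudinger-Wang tensor* [14] is

$$\mathfrak S_{x,y}(\xi,\eta)=\frac{d^2}{dt^2}\Big|_0\nabla_x^2c(x,y_t)(\xi,\xi)\ ,\qquad\text{where }\ \nabla_xc(x,y_t)=\nabla_xc(x,y)+t\eta\ .\tag{13}$$

It does not depend on the chart, because a change of chart adds to the Hessian a term that is affine in $t$. The *weak Ma-Trudinger-Wang condition* [21] asks that $\mathfrak S_{x,y}(\xi,\eta)\ge0$ whenever $\langle\eta\mid\xi\rangle=0$.

**Theorem 14** *Under these assumptions, every couple $(c_{\bar y},X)$ satisfies Assumption 3, and the following hold.*

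1. *The couples $(c_{\bar y},X)$ are logarithmic for all $\bar y\in\mathcal Y$ if and only if the weak Ma-Trudinger-Wang condition holds on $X\times\mathcal Y$ and all the sets $\nabla_yc(X,\bar y)$ are convex. Otherwise, $\Omega(\varepsilon^{-1/2})$ calls are needed for some $\bar y$ and some compact $K$.*
2. *If $x$ is interior to $X$, and $\mathfrak S_{x,\bar y}(\cdot,\eta)$ is negative definite on an $r$-dimensional subspace of $\eta^\perp$, then $r(c_{\bar y},X)\ge r$.*
3. *For every $\bar y$ and every compact $K$, the complexity of $(c_{\bar y},X)$ is $O(\varepsilon^{-(n-1)/2}\ln(1/\varepsilon))$ as $\varepsilon\to0$.*

The sufficiency in item 1 is essentially a consequence of Loeper's maximum principle. The computation (14) below is the one used for that principle in [13, 10].

**Proof.** Property (A2) follows from (T1). For $x\ne x'$, the function $c_{\bar y}(x,\cdot)-c_{\bar y}(x',\cdot)$ vanishes at $\bar y$, where its gradient is nonzero by (T3). This gives (A3).

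Fix $\bar y$. By (T1), (T3) and compactness, $\nabla_yc(\cdot,\bar y)$ is a chart on a neighborhood of $X$. We work in this chart, so that $X\subset\mathbb R^n$ and $\nabla_yc(x,\bar y)=x$. For $x\in X$, let $p\mapsto y(p)$ be the inverse of $\nabla_xc_{\bar y}(x,\cdot)$. It is defined on an open convex set containing $0$, and $y(0)=\bar y$. Set $A(p)=\nabla_x^2c_{\bar y}(x,y(p))$. As $c_{\bar y}(\cdot,\bar y)$ is zero and $\nabla_yc_{\bar y}(\cdot,\bar y)$ is linear, we get

$$A(0)=0\ ,\qquad A'(0)=0\ ,\qquad\frac{d^2}{dt^2}A(tp)(\xi,\xi)=\mathfrak S_{x,y(tp)}(\xi,p)\ .\tag{14}$$

First, we prove item 2. The point $x$ is stationary for the two dual points $y(\pm t\eta)$, whose gradients are $\pm t\eta$. By (14), $A(\pm t\eta)(\xi,\xi)=\frac{t^2}2\mathfrak S_{x,\bar y}(\xi,\eta)+O(t^3\|\xi\|^2)$. For small $t>0$, the given subspace, translated to $x$, thus defines a saddle of index $r$.

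Second, we prove the sufficiency in item 1. Take $x,y^i,\lambda,\gamma$ as in Definition 4, with the first derivatives in (5) equal to zero. Let $p_i$ be the gradients, $\bar p=\sum_i\lambda_ip_i$ and $\xi=\gamma'(0)$. As $\xi\perp p_i$, the function $t\mapsto A(tp_i)(\xi,\xi)$ is convex on $[0,1]$, and (14) gives $A(p_i)(\xi,\xi)\ge0$. As $X$ is convex in our chart and $\bar p$ is nonnegative on the tangent cone, the function $s\mapsto\langle\bar p\mid\gamma(s)\rangle$ is minimal at $0$. So the sum in (5), which equals
$$\sum_i\lambda_iA(p_i)(\xi,\xi)+\langle\bar p\mid\gamma''(0)\rangle\ ,$$
is nonnegative.

Third, we prove the necessity. If the weak Ma-Trudinger-Wang condition fails, then by continuity it fails at some $(x,\bar y)$ with $x$ interior to $X$, and item 2 applies. Next, suppose that $(c_{\bar y},X)$ is logarithmic, and let $x\in[a,b]_{c_{\bar y}}$. Write (2) at $y=\bar y+tq$, divide by $t$, and let $t\downarrow0$. This gives
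$$\langle x\mid q\rangle\le\max\{\langle a\mid q\rangle,\langle b\mid q\rangle\}\ ,\quad\forall q\in\mathbb R^n\ .$$
So the hull is a subset of the straight segment from $a$ to $b$. It contains both ends, and it is connected by Theorem 5. It is therefore the whole segment, and $X$ is convex in our chart. The lower bound in item 1 is (7).

Lastly, we prove item 3. By (T1) and (T2), we may view $\mathcal Y$ as an open subset of $\mathbb R^n$. By the same assumptions and compactness, there are $\alpha,\beta,L,R_0>0$ such that
$$\|\nabla_xc_{\bar y}(x,y)\|\ge\alpha\|y-\bar y\|\ ,\qquad\|\nabla_x^2c_{\bar y}(z,y)\|\le\beta\|y-\bar y\|\ ,\qquad\|\nabla_xc_{\bar y}(z,y)\|\le L\ ,$$
for all $y\in K$, $x\in X$ and $z$ within distance $R_0$ of $X$. Set $R=\min\{\alpha/\beta,R_0/3\}$.

Let $\varphi$ be a cut with dual point $y\in K$. Write its gradient at $x\in X$ as $\|p\|\nu$, with $\nu$ a unit vector. On the ball $B(x+R\nu,R)$, we have that $\|z-x\|^2\le2R\langle\nu\mid z-x\rangle$, hence
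$$\varphi(z)-\varphi(x)\ge\tfrac12\big(\|p\|/R-\beta\|y-\bar y\|\big)\|z-x\|^2\ge0\ .$$
Now consider a finite family of such cuts, normalized so that its maximum has minimum $0$ on $X$. Let $\mathcal A$ be the compact set of points $a$, within distance $R$ of $X$, such that some cut of the family is nonnegative on $B(a,R)$. We have just shown that these balls cover $X$.

For $\varepsilon\le LR$, Lemma 17 selects $O(\varepsilon^{-(n-1)/2})$ points $a\in\mathcal A$ such that the balls $B(a,R+\varepsilon/L)$ cover $X$. The corresponding cuts have a maximum that is at least $-\varepsilon$ on $X$. Thus $H(K,\varepsilon)=O(\varepsilon^{-(n-1)/2})$, and we conclude by Theorem 2. □

**Corollary 15** *Let $\mathcal X=\mathcal Y$ be a complete simply connected Riemannian manifold of dimension $n\ge2$ and of negative sectional curvature, and let $c=-d^2/2$. Let $X$ satisfy (A1), and let $\bar y$ be interior to $X$. For every large enough compact $K$, the complexity of minimizing $h+d(\cdot,\bar y)^2/2$ over $X$ from $c$-subgradients of $h$ is $\Omega(\varepsilon^{-(n-1)/2})$ and $O(\varepsilon^{-(n-1)/2}\ln(1/\varepsilon))$.*

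**Proof.** The coupling is smooth and symmetric, and its Riemannian gradient in $x$ is $\exp_x^{-1}(y)$. Hence (T1)–(T3) hold. For orthonormal $\xi,\eta$, the number $\mathfrak S_{\bar y,\bar y}(\xi,\eta)$ is $2/3$ times the sectional curvature of their plane [13]. Item 2 of Theorem 14 gives an index of at least $n-1$. We conclude by (7) and item 3, as $Q(K,\varepsilon)$ is nondecreasing in $K$. □

### 4.2 The Capra coupling and its alternatives

A coupling is *one-sided linear* [3] if $c(x,y)=\langle\theta(x)\mid y\rangle$, with $\theta\colon\mathcal X\to\mathbb R^d$ and $\mathcal Y=\mathbb R^d$. The Euclidean *Capra coupling* corresponds to $\theta(x)=x/\|x\|$. For this coupling, the pseudonorm $\ell_0$, which is the number of nonzero entries, has subgradients everywhere. As in [18], we take constraint sets in the unit sphere of $\mathbb R^d$.

**Proposition 16** *Let $X\subset\mathcal X$ satisfy (A1), with $\dim\mathcal X=n\ge1$.*

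1. *A one-sided linear coupling, with $\theta$ a smooth embedding, is logarithmic on $X$ if and only if $\theta(X)$ is convex.*
2. *Let $\mathcal X$ be a submanifold of the unit sphere, $c$ the Capra coupling, and $K$ a closed ball of positive radius centered at $0$. Then $Q(K,\varepsilon)=\Theta(\varepsilon^{-n/2})$. The generalized Kelley method attains this order, and no randomized method improves on it.*
3. *If $X$ has no boundary, as is the case for a whole sphere, then every coupling satisfying Assumption 3 has index $n$.*
4. *If $\mathcal X\subset\mathbb R^d$ and some sublevel set of $\ell_0$ in $X$ is disconnected, then no coupling that satisfies Assumption 3, and for which $\ell_0$ has a selector on $X$, is logarithmic.*

**Proof.** In item 1, (A2) holds because $\theta$ is an immersion, and (A3) holds with $y=\theta(x)-\theta(x')$. The image of $[a,b]_c$ under $\theta$ is the intersection of $\theta(X)$ with the segment from $\theta(a)$ to $\theta(b)$. We conclude by statement (d) of Theorem 5.

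In item 2, take $x$ interior to $X$. On $\mathcal X$, the function $c(\cdot,x)=1-\|\cdot-x\|^2/2$ has a nondegenerate maximum at $x$, so the index is $n$. The bound (7) then holds for a large ball. It holds for every ball by scaling, since $(h,D)\mapsto(th,tD)$ maps the instances for $K$ onto those for $tK$. The upper bound is Proposition 13.

In item 3, (A2) implies that $(x,y)\mapsto\nabla_xc(x,y)$ is transverse to the zero section of the cotangent bundle of $X$. By the parametric transversality theorem [7, Chapter 3], $c(\cdot,y)$ has only nondegenerate critical points on $X$ for a dense set of $y$. A maximizer of such a function is a saddle of index $n$.

In item 4, Inequality (1) gives $\ell_0(x)\le\max\{\ell_0(a),\ell_0(b)\}$ for all $x\in[a,b]_c$. If all hulls were connected, all sublevel sets would be connected too. □

These lower bounds concern the class of all instances of a coupling. They do not apply to algorithms that exploit the explicit form of $\ell_0$.

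## 5 Conclusion

For smooth, nondegenerate and separating couplings on compact connected domains with corners, Theorem 5 decides when generalized cuts give a logarithmic number of oracle calls. The criterion is local, and its failure at a single point forces at least of order $\varepsilon^{-1/2}$ calls for some compact set of subgradients. For conjugates with twisted couplings, it becomes the weak Ma-Trudinger-Wang condition together with $c$-convexity of the domain. The Capra coupling has the largest possible exponent.

Three questions remain open. We have shown that $r/2$ is the exact exponent when $r=0$, when $r=n$, and when $r=n-1$ for tilted twisted couplings, but we do not know whether this holds in general. We give no efficient way to compute the centerpoints of Theorem 2. Finally, our lower bounds do not cover a prescribed selector that depends on the objective function globally, such as the minimal norm selector of [18].

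## A Appendix

### A.1 Covering a union of congruent balls

The following lemma is an analogue, for unions of balls, of Dudley's approximation of convex bodies [4]. As there, the idea is to project a net from a parallel surface.

**Lemma 17** *Let $\mathcal A\subset\mathbb R^n$ be nonempty and compact, and let $0<s\le R$. There is a subset $\mathcal A'\subset\mathcal A$ with at most $Cs^{-(n-1)/2}$ points such that*
$$\bigcup_{a\in\mathcal A}B(a,R)\subset\bigcup_{a\in\mathcal A'}B(a,R+s)\ .$$
*The constant $C$ depends only on $n$, $R$ and an upper bound for the diameter of $\mathcal A$.*

**Proof.** Covering $\mathcal A$ by a bounded number of compact subsets and translating, we may suppose that $\mathcal A\subset B(0,R/10)$. For $t\in\{R/2,R\}$, the set $\Sigma_t$ of points at distance $t$ from $\mathcal A$ is the radial graph, over the unit sphere, of
$$u\mapsto\max_{a\in\mathcal A}\Big(\langle a\mid u\rangle+\sqrt{t^2-\|a\|^2+\langle a\mid u\rangle^2}\Big)\ .$$
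This function is Lipschitz, with a constant that depends only on $R$. Hence, with $\delta=\sqrt{Rs/2}$, the set $\Sigma_{R/2}$ has a $\delta$-net of size $O(s^{-(n-1)/2})$. We form $\mathcal A'$ by choosing a nearest point of $\mathcal A$ for each point of the net.

Let $z\in\Sigma_R$, and let $a\in\mathcal A$ be nearest to $z$. The midpoint $w=(z+a)/2$ lies in $\Sigma_{R/2}$. Take a net point $w'$ with $\|w-w'\|\le\delta$, and its chosen nearest point $a'$. Then
$$\begin{aligned}
\|z-a'\|^2-R^2&=2\big(\|w-a'\|^2-\|w-a\|^2\big)-\|a-a'\|^2&&\text{(parallelogram identity)}\\
&\le4\langle w-w'\mid a-a'\rangle-\|a-a'\|^2&&\text{(as }\|w'-a'\|\le\|w'-a\|\text{)}\\
&\le4\delta^2=2Rs\ .
\end{aligned}$$
So $B(a',R+s)$ contains $z$. It also contains $0$, hence the segment from $0$ to $z$. As $z$ ranges over $\Sigma_R$, these segments fill $\bigcup_{a\in\mathcal A}B(a,R)$. □

### A.2 Summary table of complexity bounds

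| | setting | number of oracle calls |
|---|---|---|
| [15] | bilinear coupling, convex body | $O(n\ln(1/\varepsilon))$ |
| [16, 19, 18] | equicontinuity-type assumptions | convergence, no rate |
| Theorem 2 | equicontinuous coupling | between $H(K,\varepsilon)$ and $1+H(K,\varepsilon/2)\ln N(K,\varepsilon/2)$ |
| Theorem 5 | Assumption 3, curvature condition | at most $n(n+1)\ln(1/\varepsilon)+O(1)$ |
| Theorem 5, Proposition 13 | Assumption 3, index $r\ge1$ | $\Omega(\varepsilon^{-r/2})$ and $O(\varepsilon^{-n/2})$ |
| Corollary 15 | conjugate for $-d^2/2$, negative curvature | $\varepsilon^{-(n-1)/2}$, up to a logarithmic factor |
| Proposition 16 | Capra coupling, domain satisfying (A1) | $\Theta(\varepsilon^{-n/2})$ |

Table 1: Oracle complexity of minimization from generalized cuts. Polynomial lower bounds hold for large enough compact sets $K$.
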